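\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\xb}{\bm{x}}
\newcommand{\eb}{\bm{e}}
\newcommand{\xib}{\bm{\xi}}
\newcommand{\taub}{\bm{\tau}}
\newcommand{\eaff}{\epsilon_{\mathrm{aff}}}

\begin{document}

\title{\LARGE \bf A Dead-Zone Threshold for the Collapse of Shallow ReLU Networks Trained Online, with Applications to Model Reference Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shallow ReLU networks with $m$ random, frozen neurons approximate smooth functions with $L_\infty$ error $O(m^{-1/2})$, which supports their use in adaptive control. We ask what remains of this guarantee when the hidden layer is also trained, for unlimited time. We study projected online gradient descent with a constant, stable gain on one fixed continuous function. The inputs keep exploring a ball of radius at least one, the measurement noise keeps exploring $[-d,d]$, and the update has a dead zone of width $\delta$. If $\delta<d$, then almost surely the output of every hidden neuron tends to zero, for every width, initialization, and positive hidden-layer gain. This collapse also occurs when $\delta=d$, and so with exact measurements and no dead zone, provided that there are at least two inputs, the function is not affine on any piece of a hyperplane, and the projection leaves enough room for the affine term. Conversely, for smooth functions, random initialization, and relative hidden-layer gain $1/m$, a suitable $\delta=d+O(m^{-1/2})$ makes the weights converge to a network with $L_\infty$ error $O(m^{-1/2})$, with high probability. We derive the same threshold for a sampled model reference adaptive controller under a sufficiently rich random reference. The results are asymptotic and do not bound the time to collapse.
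\end{abstract}

\section{Introduction}

Adaptive controllers often use a neural network to cancel an unknown nonlinearity \cite{LW}. Such a network is trained for as long as the plant runs, usually with a constant gain. Its guarantees must therefore hold on an infinite horizon.

Lamperski and Lekang \cite{LL} supplied the approximation guarantee for a frozen hidden layer: $m$ random ReLU neurons and an affine term give uniform error $O(m^{-1/2})$ for smooth functions. They list trained hidden layers as an open direction. It is natural to expect that training the hidden layer of a wide network, slowly and on accurate data, does no harm.

The main contribution of this paper shows that this expectation is false, and locates the amount of protection needed to make it true. We consider projected online gradient descent with a constant, stable gain and a fixed target function. The data keep exploring the whole input ball and the whole noise interval $[-d,d]$. Errors smaller than a dead zone $\delta$ are ignored. If $\delta<d$, then with probability one all hidden neurons die out, and the network ends up no better than an affine function. Neither a large width nor a small positive gain prevents this. Noise is not required: for generic targets of two or more variables, and a large enough projection radius for the affine term, the same happens when $\delta=d=0$. In the other direction, for the functions and random initialization of \cite{LL} and the usual $m^{-1/2}$ network scaling, a dead zone that exceeds $d$ by a constant times $m^{-1/2}$ gives convergence to uniform error $O(m^{-1/2})$ with high probability. So the two behaviors are separated by a window no wider than the order of the error bound from \cite{LL}.

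A dead neuron never recovers, so the work lies in showing that death can be reached from every live configuration. The difficulty is that each update corrects a true error of a fixed target, so its size and sign cannot be chosen freely. Our key step is a Lie bracket identity. It shows that small corrective updates can combine to move the affine term while returning every neuron to where it was. The displaced affine term then acts on the neurons like a change of labels.

As an application, we treat a single-input plant of the form in \cite{LL}, with known matching gains, a saturating nonlinearity, sampled weight updates, and a random reference of full support. Below the threshold, the ultimate tracking error has a lower bound that is independent of $m$. Just above it, the error is $O(m^{-1/2})$. We also prove collapse for the sampled Lyapunov law driven by the tracking error.

The theory for frozen layers has advanced since \cite{LL}, with gradient approximation in \cite{LS} and optimal Sobolev rates in \cite{LMX}. See also \cite{BTS} for adaptive control with random features. Analyses of trained hidden layers in control typically start near ideal weights \cite{CK}, or dominate a Taylor remainder by feedback \cite{LYL,PLGD}. Dead zones are a classical remedy for parameter drift \cite{PN}, and it is known that small disturbances can cause bursts when excitation is absent \cite{Ts}. The failure proved here is permanent, has bounded weights, and occurs under full excitation. Our positive result combines the classical dead-zone argument with the small-displacement idea of lazy training \cite{COB}.

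The closest work concerns loss of plasticity. It has been observed on sequences of changing tasks \cite{Do}, and recently on stationary data \cite{HFM}. The picture of dead neurons as an absorbing set is developed, with simplified random-walk models, in \cite{DL}. Invariant sets of frozen and cloned units are identified in \cite{Jo}, and attraction to invariant sets by gradient noise is studied in \cite{CKYG}. Neuron death has been proved under random labels in special models \cite{CHNY}, and at initialization in deep networks \cite{CJR}. These results do not give almost sure collapse from every initialization for a fixed target. Lie brackets of gradient fields were used in \cite{MGP,ZLZ} to find the constraints on training that hold for all data sets. Our use of brackets follows Bony's proof of the strong maximum principle \cite{Bo}.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states and proves the results on training, Section~\ref{sec:app} treats the control problem, and Section~\ref{sec:conclusion} concludes.

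\section{Notation}
\label{sec:notation}

Bold symbols are random. The Euclidean norm is $\|\cdot\|$. The closed ball of radius $R$ about the origin of $\R^n$ is $\Bc$, and $\|\cdot\|_\infty$ is the supremum norm on $\Bc$. For $x\in\R^n$ we write $\xt=(x,1)\in\R^{n+1}$. The ReLU is $\sigma(t)=\max\{0,t\}$. In any dimension, $\Pi_r$ is the Euclidean projection onto the closed ball of radius $r$ about the origin, and $\Pi_\infty$ is the identity. The dead-zone function is $D_\delta(t)=t-\Pi_\delta(t)$ for $t\in\R$ and $\delta\ge0$. Time indices are subscripts.

\section{Online Training of Shallow ReLU Networks}
\label{sec:main}

This section describes the long-run behavior of a network whose layers are all trained on one fixed function.

\subsection{Background}

Fix $n,m\ge1$, $R\ge1$, and a continuous $f:\Bc\to\R$. The network and its error are
\begin{equation*}
N_\theta(x)=a^\top x+b+\frac1m\sum_{i=1}^m c_i\sigma(w_i^\top\xt),\quad E_\theta=f-N_\theta.
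\end{equation*}
We write $\theta=(v,z)$, where $v=(a,b)$ is the affine part and $z=(w_i,c_i)_{i=1}^m$ collects the neurons. Set $g_z=E_{(0,z)}$, so that $E_\theta(x)=g_z(x)-v^\top\xt$. The best error without neurons is
$$\eaff=\min_{v}\max_{x\in\Bc}|f(x)-v^\top\xt|.$$
Neuron $i$ is \emph{live} if $\max_{x\in\Bc}w_i^\top\xt>0$, and \emph{dead} if this maximum is negative.

The parameters lie in the set $\Theta$ defined by $\|a\|\le\bar a$, $|c_i|\le\bar c$, and $\|w_i\|\le\bar w$, with positive radii. A \emph{step} of size $\tau\in\R$ at $x\in\Bc$ is
\begin{equation}
\label{eq:step}
\begin{aligned}
a^+&=\Pi_{\bar a}(a+\tau x),\qquad b^+=b+\tau,\\
c_i^+&=\Pi_{\bar c}\big(c_i+\tau\sigma(w_i^\top\xt)\big),\\
w_i^+&=\Pi_{\bar w}\big(w_i+\lambda\tau c_is_i\xt\big).
\end{aligned}
\end{equation}
Here $s_i=1$ if $w_i^\top\xt>0$, $s_i=0$ if $w_i^\top\xt<0$, and any $s_i\in[0,1]$ is allowed otherwise. Let $T(\theta,x,\tau)$ be the set of possible outcomes. The map $T$ is locally bounded and has a closed graph.

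The number $\lambda\ge0$ is the relative gain of the hidden layer, which is frozen when $\lambda=0$. After rescaling the weights, $\lambda=1$ gives ordinary gradient descent on the network without the factor $1/m$, and $\lambda=1/m$ gives ordinary gradient descent with that factor replaced by $m^{-1/2}$.

The learner receives $\xb_k\in\Bc$ and $f(\xb_k)+\xib_k$, where $|\xib_k|\le d$ and $d\ge0$. With gain $\gamma>0$ and dead zone $\delta\ge0$, it sets
\begin{equation}
\label{eq:law}
\thb_{k+1}\in T(\thb_k,\xb_k,\taub_k),\quad
\taub_k=\gamma D_\delta\big(E_{\thb_k}(\xb_k)+\xib_k\big).
\end{equation}
In the \emph{projected law}, the three radii are finite and
\begin{equation*}
\gamma L\le1,\quad\text{where } L=(1+R^2)(1+\bar w^2+\lambda\bar c^2).
\end{equation*}
In this case $\|g_z\|_\infty\le G:=\|f\|_\infty+\bar c\bar w\sqrt{1+R^2}$. In the \emph{unprojected law}, the radii are infinite and $\gamma>0$ is arbitrary.

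Let $(\Fc_k)$ be a filtration such that $\thb_k$ is $\Fc_k$-measurable and $(\xb_k,\xib_k)$ is $\Fc_{k+1}$-measurable. The data are \emph{fully exciting} if for each nonempty relatively open $O\subset\Bc\times[-d,d]$ there is $p_O>0$ with
\begin{equation}
\label{eq:excite}
\P\big((\xb_k,\xib_k)\in O\mid\Fc_k\big)\ge p_O\quad\text{for all }k\ge1.
\end{equation}
Independent samples from one distribution of full support are an example.

For the positive results, $f$ is the restriction of a function on $\R^n$ whose Fourier transform satisfies
\begin{equation}
\label{eq:smooth}
\sup_{\omega}|\hat f(\omega)|(1+\|\omega\|^{s})\le\rho\quad\text{for some }s\ge n+3.
\end{equation}
The \emph{random initialization} has $v=0$, $c_i=0$, and independent $\bm w_i$ that are uniform on $\mathbb S^{n-1}\times[-R,R]$. We use Theorem~1 and Lemma~2 of \cite{LL} in the following form.

\begin{proposition}[\cite{LL}]
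\label{prop:LL}
{\it There is $C_0$, depending only on $n,R,\rho$, with the following property. Let \eqref{eq:smooth} hold and $\nu\in(0,1)$. With probability at least $1-\nu$, there is a $\thb^*$ whose hidden weights are those of the random initialization, with $\|\bm a^*\|,|\bm b^*|,|\bm c_i^*|\le C_0$ and
$$\|E_{\thb^*}\|_\infty\le\epsilon_0:=C_0\sqrt{\log(4/\nu)/m}.$$}
\end{proposition}

\subsection{Collapse and the Dead-Zone Threshold}

For $n\ge2$, call $f$ \emph{curved} if it is not affine on any $(n-1)$-dimensional disc of positive radius in $\Bc$. We consider two cases:
\begin{itemize}
\item[(A)] $\delta<d$.
\item[(B)] $\delta=d$, $n\ge2$, $f$ is curved, and, for the projected law, $\bar aR>2G$.
\end{itemize}
Case (B) includes exact measurements with no dead zone. The main result is the following.

\begin{theorem}
\label{thm:collapse}
{\it Let $\lambda>0$, let the data be fully exciting, and assume (A) or (B). For every $m$ and every initialization in $\Theta$, the following hold almost surely.
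\begin{itemize}
\item[(i)] Under the projected law,
\begin{equation}
\label{eq:collapse}
\lim_{k\to\infty}\max_{1\le i\le m}\max_{x\in\Bc}\sigma(\bm w_{i,k}^\top\xt)=0.
\end{equation}
In particular, $\liminf_{k\to\infty}\|E_{\thb_k}\|_\infty\ge\eaff$.
\item[(ii)] Under the unprojected law, $(\thb_k)$ has no cluster point $\theta$ that has a live neuron and satisfies $\min_\Bc E_\theta<d-\delta$ and $\max_\Bc E_\theta>\delta-d$.
\end{itemize}}
\end{theorem}

A slightly wider dead zone reverses the outcome.

\begin{theorem}
\label{thm:safe}
{\it Let \eqref{eq:smooth} hold and $\nu\in(0,1)$. Run the projected law from the random initialization, with $\bar a,\bar c\ge C_0$, $\bar w\ge\sqrt{1+R^2}$, and
\begin{equation}
\label{eq:safe}
\delta>d+\epsilon_0+C_0\bar c\sqrt{6\lambda(1+R^2)}.
\end{equation}
On an event of probability at least $1-\nu$ that depends only on the initialization, $\thb_k$ converges to a limit $\thb_\infty$ for every data sequence. If the data are fully exciting, then almost surely on this event $\|E_{\thb_\infty}\|_\infty\le\delta-d$.}
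\end{theorem}

Combining the two theorems gives the threshold.

\begin{corollary}
\label{cor:threshold}
{\it Take $f$, the radii, and the initialization as in Theorem~\ref{thm:safe}. Run the projected law with $\lambda=1/m$ on fully exciting data, and let $C_1=C_0(1+\bar c\sqrt{6(1+R^2)})$.
\begin{itemize}
\item In case (A) or (B), $\liminf_k\|E_{\thb_k}\|_\infty\ge\eaff$ almost surely, for every $m$.
\item If $\delta=d+C_1\sqrt{\log(4/\nu)/m}$, then $\lim_k\|E_{\thb_k}\|_\infty\le C_1\sqrt{\log(4/\nu)/m}$ with probability at least $1-\nu$.
\end{itemize}}
\end{corollary}

\begin{remark}
Strictly convex functions are curved. So is $e^{-\|x\|^2}$, which also satisfies \eqref{eq:smooth}. In fact, curved functions form a dense $G_\delta$ set in $C(\Bc)$. The functions that are affine on some disc of radius $1/j$ form a closed set, and any polynomial plus $\eta e^{\|x\|^2}$, with $\eta\ne0$, is curved.
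\end{remark}

\begin{remark}
Let $\mu$ be a probability measure with support $\Bc$. An unconstrained local minimizer of $\int E_\theta^2\,d\mu$ has $\int E_\theta\,d\mu=0$, and in case (B) $E_\theta\not\equiv0$. So it satisfies the inequalities in part (ii). Under the hypotheses of Theorem~\ref{thm:collapse}, every local or global minimizer with a live neuron therefore has a neighborhood that the unprojected law visits only finitely often.
\end{remark}

The rest of the section proves the theorems. For Theorem~\ref{thm:collapse}, we first show that the set of cluster points is invariant under every step that the data can produce. The remainder is deterministic. Subsection~\ref{ss:affine} shows that the affine part moves freely within such an invariant set. Subsection~\ref{ss:kill} uses this freedom to turn a live neuron into a dead one. Since death is permanent, the neuron cannot have been live at a cluster point.

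Through Subsection~\ref{ss:proof}, we assume $\lambda>0$ and (A) or (B), and we set $\kappa=d-\delta\ge0$.

\subsection{The Limit Set}

A pair $(x,\tau)\in\Bc\times\R$ is \emph{admissible} at $\theta$ if $|\tau/\gamma-E_\theta(x)|\le\kappa$. Call a closed set $\Omega\subset\Theta$ \emph{invariant} if:
\begin{itemize}
\item[(I1)] $T(\theta,x,\tau)$ meets $\Omega$ whenever $\theta\in\Omega$ and $(x,\tau)$ is admissible at $\theta$;
\item[(I2)] a neuron that is dead at one point of $\Omega$ is dead at all points of $\Omega$.
\end{itemize}

\begin{lemma}
\label{lem:limit}
{\it If the data are fully exciting, the set of cluster points of $(\thb_k)$ is almost surely invariant.}
\end{lemma}

\begin{proof}
Fix countable bases of nonempty open sets $V$ for $\Theta$ and $O$ for $\Bc\times[-d,d]$. By \eqref{eq:excite} and the conditional Borel--Cantelli lemma \cite[Theorem 12.15]{Wi}, the following holds almost surely for all pairs $(V,O)$. If $\thb_k\in V$ infinitely often, then $(\thb_k,\xb_k,\xib_k)\in V\times O$ infinitely often.

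So, for every cluster point $\theta$ and every $(x,\xi)$, a subsequence of $(\thb_k,\xb_k,\xib_k)$ tends to $(\theta,x,\xi)$. Along a further subsequence, $\thb_{k+1}$ tends to a point of $T(\theta,x,\gamma D_\delta(E_\theta(x)+\xi))$. The function $D_\delta$ is continuous and $|D_\delta(t)-t|\le\delta$. Hence, as $\xi$ ranges over $[-d,d]$, the step sizes cover every admissible $\tau$. This proves (I1).

Being dead is an open condition. If neuron $i$ is dead at a cluster point, then it is dead at some finite time, after which $\bm w_{i,k}$ is constant. This proves (I2).
\end{proof}

From now on, $\Omega$ is any invariant set. When we take an admissible step from a point of $\Omega$, we choose an outcome in $\Omega$.

\subsection{Moving the Affine Part}
\label{ss:affine}

Let $F$ be a relatively closed subset of an open set $W$ in a Euclidean space. A vector $\zeta$ is \emph{normal} to $F$ at $y\in F$ if, for some $C$, $\zeta^\top(y'-y)\le C\|y'-y\|^2$ for all $y'\in F$ near $y$. A smooth vector field on $W$ is \emph{tangent} to $F$ if it is orthogonal to every normal at every point of $F$. The tangent fields form a linear space.

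\begin{lemma}[{\cite[Section 2]{Bo}}]
\label{lem:bony}
{\it An integral curve in $W$ of a tangent field that meets $F$ is contained in $F$. The Lie bracket of two tangent fields is tangent.}
\end{lemma}

Fix a set $I$ of neurons. For $p\in\R^{n+1}$, let $X_p$ be the vector field
\begin{equation*}
\dot v=p,\quad
\begin{bmatrix}\dot w_i\\ \dot c_i\end{bmatrix}=M_p\begin{bmatrix}w_i\\ c_i\end{bmatrix}\ (i\in I),\quad
M_p=\begin{bmatrix}0&\lambda p\\ p^\top&0\end{bmatrix},
\end{equation*}
with the other neurons fixed. It depends linearly on $p$. If $w_i^\top\xt>0$ for $i\in I$, the other neurons do not move, and no projection acts, then \eqref{eq:step} reads $\theta^+=\theta+\tau X_{\xt}(\theta)$.

For orthonormal $p,q$, matrix multiplication gives
\begin{equation}
\label{eq:rotation}
[M_q,M_p]=\begin{bmatrix}\lambda(qp^\top-pq^\top)&0\\0&0\end{bmatrix}
\end{equation}
and $[M_q,[M_q,M_p]]=\lambda M_p$. The $v$-components of the fields are constant, so they vanish from all brackets. Therefore
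\begin{equation}
\label{eq:bracket}
X_p-\lambda^{-1}[X_q,[X_q,X_p]]\ \text{ is the field }\ \dot v=p,\ \dot z=0.
\end{equation}
This identity has no counterpart for a frozen hidden layer.

To use it, we need small steps of both signs at enough points. Say that $\theta$ \emph{straddles} on $U\subset\Bc$ if $\inf_UE_\theta<\kappa$ and $\sup_UE_\theta>-\kappa$. This is an open condition on $\theta$. Let $\Sc$ be the set of $\theta\in\Theta$ that straddle on $\Bc$. Call $x$ a \emph{pivot} of $\theta$ if, for each of the two signs, there are admissible pairs $(x_j,\tau_j)\to(x,0)$ with every $\tau_j$ strictly of that sign.

Since $N_\theta$ is piecewise affine, in case (B) we have:
\begin{equation}
\label{eq:nodisc}
\text{no $E_\theta$ vanishes on an $(n-1)$-dimensional disc in $\Bc$.}
\end{equation}
In particular, the zero set of $E_\theta$ then has empty interior.

\begin{lemma}
\label{lem:pivot}
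{\it Let $\theta\in\Sc$. There are an open set $U\subset\Bc$ and an open Euclidean neighborhood $W$ of $\theta$, with $W\cap\Theta\subset\Sc$, such that:
\begin{itemize}
\item[(a)] if $w_i\ne0$, then $(w_i')^\top\xt$ has a constant nonzero sign for $(\theta',x)\in W\times U$;
\item[(b)] for each $\theta'\in W$, the vectors $\xt$ with $x\in U$ a pivot of $\theta'$ span $\R^{n+1}$.
\end{itemize}}
\end{lemma}

\begin{proof}
The sets $\{w_i^\top\xt=0\}$ with $w_i\ne0$ cut the interior of $\Bc$ into finitely many open convex cells. We claim that $\theta$ straddles on one of them. If $\kappa>0$, the set $\{|E_\theta|<\kappa\}$ is nonempty and relatively open, so it meets a cell. If $\kappa=0$ and the claim fails, then on each cell either $E_\theta\ge0$ or $E_\theta\le0$, and both kinds of cell occur. Two cells of opposite kinds then share a facet, on which $E_\theta=0$. This contradicts \eqref{eq:nodisc}.

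Choose an open convex $U$, with closure in that cell, on which $\theta$ straddles. For small $W$, (a) holds and each $\theta'\in W$ straddles on $U$.

If $\kappa>0$, the nonempty open set $U\cap\{|E_{\theta'}|<\kappa\}$ consists of pivots, and (b) follows. Let $\kappa=0$, and let $Z_\pm$ be the closure in $U$ of $U\cap\{\pm E_{\theta'}>0\}$. By \eqref{eq:nodisc}, $U=Z_+\cup Z_-$. All points of $Z_+\cap Z_-$ are pivots. Suppose that $\ell\ne0$ and $\ell^\top\xt=0$ at these points. Each of the two sets $U\cap\{\pm\ell^\top\xt>0\}$ is connected and avoids $Z_+\cap Z_-$, so it avoids $Z_+$ or $Z_-$. Since $E_{\theta'}$ takes both signs on $U$, both sets are nonempty, with $E_{\theta'}\ge0$ on one and $E_{\theta'}\le0$ on the other. Then $E_{\theta'}=0$ on $U\cap\{\ell^\top\xt=0\}$, contradicting \eqref{eq:nodisc}.
\end{proof}

The following observation deals with the projections. Suppose that $w_i^\top\xt>0$, and take a sufficiently small step at a point sufficiently near $x$. Expanding \eqref{eq:step} to first order in $\tau$ shows that
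\begin{equation}
\label{eq:inward}
\begin{aligned}
c_i=0,\ \tau\ne0\ &\Longrightarrow\ c_i^+\ne0,\\
\tau c_i<0\ &\Longrightarrow\ |c_i^+|<|c_i|,\ \|w_i^+\|<\|w_i\|.
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:free}
{\it If $(v,z)\in\Omega\cap\Sc$ and $(v',z)\in\Sc$, then $(v',z)\in\Omega$.}
\end{lemma}

\begin{proof}
Let $\Sc^\circ$ be the part of $\Sc$ where $\|a\|<\bar a$. The set $\Omega\cap\Sc^\circ$ is dense in $\Omega\cap\Sc$. Indeed, if $\|a\|=\bar a$, Lemma~\ref{lem:pivot} gives a pivot with $a^\top x\ne0$, and arbitrarily small admissible steps near it decrease $\|a\|$.

Let $Y$ be an open neighborhood of $z$. Consider the $4m$ open conditions
\begin{equation}
\label{eq:conditions}
w_i\ne0,\quad c_i\ne0,\quad \|w_i\|<\bar w,\quad |c_i|<\bar c.
\end{equation}
Among the points of $\Omega\cap\Sc^\circ$ whose neuron part lies in $Y$, choose $(v^0,z^0)$ satisfying as many of them as possible. Set
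$$H=\{v^1:(v^1,z^0)\in\Sc^\circ\},\quad H_\Omega=\{v^1\in H:(v^1,z^0)\in\Omega\}.$$
We will show that $H_\Omega=H$. The set $H$ is given by $\|a\|<\bar a$ and
$$\min_{x\in\Bc}(g_{z^0}(x)-a^\top x)-\kappa<b<\max_{x\in\Bc}(g_{z^0}(x)-a^\top x)+\kappa.$$
These intervals have continuous endpoints and are nonempty, by \eqref{eq:nodisc} when $\kappa=0$. So $H$ is connected. Since $H_\Omega$ is nonempty and closed in $H$, it suffices to show that it is open.

Take $v^1\in H_\Omega$, and apply Lemma~\ref{lem:pivot} to $\theta=(v^1,z^0)$. Shrink $W$ so that, throughout $W$, we have $\|a\|<\bar a$, the neuron part lies in $Y$, and the conditions in \eqref{eq:conditions} that hold at $z^0$ remain true. By maximality, those that fail at $z^0$ fail throughout $\Omega\cap W$.

Let $I$ be the set of neurons of $\theta$ with $w_i^\top\xt>0$ on $U$. Small admissible steps of both signs exist near a pivot in $U$, and they lead to points of $\Omega\cap W$. By \eqref{eq:inward} and the previous paragraph, each $i\in I$ satisfies $c_i\ne0$, and then all four conditions in \eqref{eq:conditions}.

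Now take any $\theta'\in\Omega\cap W$ and a sufficiently small admissible step $(x,\tau)$ with $x\in U$. No projection acts on $a$ or on the neurons in $I$. Neurons that are negative on $U$ do not move. The remaining neurons have $w_i=0$ throughout $\Omega\cap W$, so they do not move either. Thus $\theta'+\tau X_{\xt}(\theta')\in\Omega$.

If $\zeta$ is normal to $\Omega\cap W$ at $\theta'$, it follows that $\tau\zeta^\top X_{\xt}(\theta')\le O(\tau^2)$. Approaching a pivot $x\in U$ with both signs of $\tau$ gives $\zeta^\top X_{\xt}(\theta')=0$. By Lemma~\ref{lem:pivot}(b) and linearity, every $X_p$ is tangent to $\Omega\cap W$. By Lemma~\ref{lem:bony} and \eqref{eq:bracket}, all small translations of $v^1$ stay in $H_\Omega$. So $H_\Omega$ is open, and $H_\Omega=H$.

The set $H$ is dense in $\{v^1:(v^1,z^0)\in\Sc\}$, and this set contains $v'$ when $Y$ is small. So $(v',z^0)\in\Omega$. Shrinking $Y$ to $z$ gives $(v',z)\in\Omega$.
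\end{proof}

\subsection{Removing a Neuron}
\label{ss:kill}

Let $\Zc=\{z:(v,z)\in\Omega\cap\Sc\text{ for some }v\}$. The effect of a step $(x,\tau)$ on $z$ does not depend on $v$. We now show that $v$ can be chosen to make any small step admissible.

For the projected law, any step with $\tau\ne0$ satisfies
\begin{equation}
\label{eq:monotone}
1-L\|x-y\|\le\frac{N_{\theta^+}(y)-N_\theta(y)}{\tau},\quad
\|N_{\theta^+}-N_\theta\|_\infty\le L|\tau|
\end{equation}
for all $y\in\Bc$. To see this, write the change in $c_i\sigma(w_i^\top\tilde y)$ as
$$(c_i^+-c_i)\sigma((w_i^+)^\top\tilde y)+\beta_ic_i(w_i^+-w_i)^\top\tilde y,\quad\beta_i\in[0,1].$$
Projections are nonexpansive, which gives the second bound. A projected increment has nonnegative inner product with the unprojected one. So $\tau(a^+-a)^\top x$, $\tau(c_i^+-c_i)$, and $\tau c_i(w_i^+-w_i)^\top\xt$ are all nonnegative. The change in $b$ contributes $1$ to the quotient, and replacing $x$ by $y$ costs at most $(R+\lambda\bar c^2\sqrt{1+R^2})\|x-y\|$. This gives the first bound.

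\begin{lemma}
\label{lem:any}
{\it There is $\tau_0>0$ such that, for all $z\in\Zc$, $\|x\|<R$, and $|\tau|\le\tau_0$, some outcome of the step $(x,\tau)$ applied to $z$ lies in $\Zc$.}
\end{lemma}

\begin{proof}
Given $a$, put $b=g_z(x)-a^\top x-\tau/\gamma$ and $\theta=(a,b,z)$. Then
$$E_\theta(y)=g_z(y)-g_z(x)-a^\top(y-x)+\tau/\gamma,$$
so $(x,\tau)$ is admissible at $\theta$. By Lemma~\ref{lem:free} and (I1), it suffices to choose $a$ so that $\theta$ and all outcomes of the step lie in $\Sc$.

For the projected law in case (A), take $a=0$. By \eqref{eq:monotone}, the error at $x$ is at most $(\gamma^{-1}+L)|\tau|$ in magnitude, both before and after the step. Choose $\tau_0$ with $(\gamma^{-1}+L)\tau_0<\kappa$.

For the projected law in case (B), take $a\perp x$ with $\|a\|=\bar a$. Choose $\tau_0$ with $(\gamma^{-1}+L)\tau_0<\bar aR-2G$. Before and after the step, the error is negative at $Ra/\bar a$ and positive at $-Ra/\bar a$.

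For the unprojected law, the change in $N_\theta$ does not depend on $v$. Since $\|x\|<R$, the error takes both signs before and after the step once $\|a\|$ is large. So any $\tau_0$ works.
\end{proof}

\begin{lemma}
\label{lem:kill}
{\it No point of $\Omega\cap\Sc$ has a live neuron.}
\end{lemma}

\begin{proof}
Suppose that neuron $i$ is live at some point of $\Zc$. Let $F\subset\R^{n+2}$ be the closure of $\{(w_i,c_i):z\in\Zc\}$. By Lemma~\ref{lem:any} and continuity, the step $(x,\tau)$ maps $(w,c)\in F$ into $F$ whenever $x\in\Bc$, $w^\top\xt>0$, and $|\tau|\le\tau_0$.

Let $W$ be the open set of live $(w,c)$ with $\|w\|<\bar w$ and $0<|c|<\bar c$. By \eqref{eq:inward}, $F\cap W$ is nonempty. At each of its points, small steps of both signs are available on an open set of inputs. As in Lemma~\ref{lem:free}, every linear field $M_p$ is therefore tangent to $F\cap W$. By Lemma~\ref{lem:bony} and \eqref{eq:rotation}, we may rotate $w$ in any plane, with $c$ fixed, and remain in $F$ as long as the neuron stays live.

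Start in $F\cap W$, and write $w=\|w\|(\alpha\cos\phi,-\sin\phi)$ with $\|\alpha\|=1$ and $|\phi|\le\pi/2$. The maximum of $w^\top\xt$ on $\Bc$ is $\|w\|(R\cos\phi-\sin\phi)$, attained at $x=R\alpha$. So $\phi$ can be increased toward $\arctan R$, and then $w$ tends to $\beta(\alpha,-R)$ for some $\beta>0$.

To each of these rotated points, apply the step at $x=R\alpha$ with $\lambda\tau c=-\eta$. Here $\eta>0$ is fixed, with $\eta R\le\beta$ and $|\tau|\le\tau_0$. In the limit we obtain a point of $F$ whose hidden weight is a positive multiple of
$$w^+=\big((\beta-\eta R)\alpha,\ -\beta R-\eta\big).$$
Since $\max_{x\in\Bc}(w^+)^\top\xt=-\eta(1+R^2)<0$, this neuron is dead. Being dead is an open condition, so neuron $i$ is dead at some point of $\Zc$. This contradicts (I2).
\end{proof}

It remains to treat cluster points that do not straddle.

\begin{lemma}
\label{lem:enter}
{\it Under the projected law, no point of $\Omega$ has a live neuron.}
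\end{lemma}

\begin{proof}
Suppose that neuron $i$ is live at $\theta_0\in\Omega$. Choose $y$ with $\|y\|=R$ and $w_i^\top\tilde y>0$. The point $x=-y/R^2$ lies in $\Bc$ because $R\ge1$, and $\xt^\top\tilde y=0$.

Generate $\theta_j\in\Omega$ by repeated steps at $x$ with $\tau_j=\gamma E_{\theta_j}(x)$. By \eqref{eq:monotone} and $\gamma L\le1$, we have $|E_{\theta_{j+1}}(x)|\le(1-\gamma)|E_{\theta_j}(x)|$. So $\sum_j|\tau_j|<\infty$, and $\theta_j$ tends to some $\theta\in\Omega$ with $E_\theta(x)=0$.

Since $\xt^\top\tilde y=0$, these steps change $w_i^\top\tilde y$ only through the projection. Step $j$ multiplies it by at least $(1+C|\tau_j|)^{-1}$, where $C=\lambda\bar c\sqrt{1+R^2}/\bar w$. The product of these factors is positive, so neuron $i$ is live at $\theta$.

By Lemma~\ref{lem:kill}, $\theta\notin\Sc$. Hence $\kappa=0$ and $E_\theta$ has one sign, say $E_\theta\ge0$. The other sign is symmetric. By \eqref{eq:nodisc}, there are points $x'$ arbitrarily close to $x$ with $E_\theta(x')>0$. Take the step at $x'$ with $\tau=\gamma E_\theta(x')$, and note that $\tau\to0$ as $x'\to x$. For $x'$ close to $x$, \eqref{eq:monotone} shows that the error at $x$ becomes negative, while the maximum error stays positive and neuron $i$ stays live. The outcome lies in $\Omega\cap\Sc$, contradicting Lemma~\ref{lem:kill}.
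\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}
\label{ss:proof}

Part (ii) follows from Lemmas~\ref{lem:limit} and~\ref{lem:kill}. For part (i), note that $\gamma<1$ and
\begin{equation}
\label{eq:bbound}
|\bm b_{k+1}|\le(1-\gamma)|\bm b_k|+\gamma(G+\bar aR+d+\delta).
\end{equation}
So $(\thb_k)$ is bounded. By Lemmas~\ref{lem:limit} and~\ref{lem:enter}, almost surely none of its cluster points has a live neuron, which gives \eqref{eq:collapse}. Since $|\bm c_{i,k}|\le\bar c$, the network differs from its affine part by a term that tends to zero uniformly. \hfill\QED

\subsection{Proof of Theorem~\ref{thm:safe}}

Fix an initialization in the event of Proposition~\ref{prop:LL}, and any data sequence. Then $\theta^*\in\Theta$. Define $\Lambda=\lambda\bar c^2(1+R^2)$, $\Sigma_k=\sum_{j<k}|\tau_j|$, and
$$V_k=\|v_k-v^*\|^2+\frac1m\sum_{i=1}^m(c_{i,k}-c_i^*)^2,$$
so that $V_0\le3C_0^2$.

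Let $N_k^*$ be the network with output parameters $v^*,c_i^*$ and current hidden weights $w_{i,k}$. Since $\|w_{i,k}-w_{i,0}\|\le\lambda\bar c\sqrt{1+R^2}\,\Sigma_k$, we have $\|f-N_k^*\|_\infty\le\epsilon_0+\Lambda\Sigma_k$. Nonexpansiveness of the projections gives
$$V_{k+1}\le V_k+2\tau_k\big(N_{\theta_k}(x_k)-N_k^*(x_k)\big)+L\tau_k^2.$$
By \eqref{eq:law}, $\tau_k(E_{\theta_k}(x_k)+\xi_k)=\delta|\tau_k|+\tau_k^2/\gamma$. With $\Delta=\delta-d-\epsilon_0$ and $\gamma L\le1$, it follows that
\begin{equation}
\label{eq:lyap}
V_{k+1}\le V_k-2|\tau_k|(\Delta-\Lambda\Sigma_k)-\tau_k^2/\gamma.
\end{equation}

By \eqref{eq:safe}, $\Delta>0$ and $\Delta^2>2\Lambda V_0$. We prove $\Sigma_k\le V_0/\Delta$ by induction, starting from $\Sigma_0=0$. If it holds up to $k$, then $\Lambda\Sigma_j\le\Delta/2$ and $V_{j+1}\le V_j-\Delta|\tau_j|$ for all $j\le k$. Summing gives $\Sigma_{k+1}\le V_0/\Delta$. So the steps are summable and $\theta_k$ converges.

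Under full excitation, almost surely every $(x,\xi)\in\Bc\times[-d,d]$ is a cluster point of the data. Since $\taub_k\to0$, we get $|E_{\thb_\infty}(x)+\xi|\le\delta$ for all such pairs. Taking $\xi=\pm d$ completes the proof. \hfill\QED

\begin{remark}
Training the hidden layer is what causes the collapse. Take $d=\delta=0$, with $f$, the radii, and the initialization as in Theorem~\ref{thm:safe}. Inequality \eqref{eq:lyap} did not use \eqref{eq:safe}. For $\lambda=0$ it gives $V_{k+1}\le V_k+2\gamma\epsilon_0^2-\frac\gamma2E_{\theta_k}(x_k)^2$. So, with probability at least $1-\nu$, the long-run mean square error is at most $4\epsilon_0^2=O(1/m)$. Now let the inputs be independent with a common law $\mu$ of full support, and assume (B). For every $\lambda>0$, Theorem~\ref{thm:collapse}(i) and the martingale law of large numbers bound the same quantity below by $\min_v\int(f(x)-v^\top\xt)^2d\mu>0$, for all $m$.
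\end{remark}

\section{Application}
\label{sec:app}

We now let a Model Reference Adaptive Control loop generate the data.

\subsection{Setup and Existing Results}

With a frozen hidden layer and a bounded reference, \cite{LL} combines Proposition~\ref{prop:LL} with the controller from Chapter 12 of \cite{LW} to obtain an ultimate tracking error of $O(m^{-1/2})$. We study a single-input version of that plant:
\begin{align*}
\dot\xb_t&=A\xb_t+B\big(\bm u_t+f(\Pi_R\xb_t)\big),\\
\dot\xb_t^r&=A_r\xb_t^r+B\bm r_t.
\end{align*}
Here $A_r=A+BK_x$ is Hurwitz, $(A_r,B)$ is controllable, the initial states are deterministic, and $f$ satisfies \eqref{eq:smooth}, so it is Lipschitz. To isolate the effect of learning, we take $K_x$ to be known and let the nonlinearity saturate outside $\Bc$. No fallback controller is then needed. If $\thb$ is the current parameter, the control is $\bm u_t=K_x\xb_t+\bm r_t-N_{\thb}(\Pi_R\xb_t)$, and $\eb_t=\xb_t-\xb_t^r$ obeys
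\begin{equation}
\label{eq:error}
\dot\eb_t=A_r\eb_t+BE_{\thb}(\Pi_R\xb_t).
\end{equation}

Fix a sampling period $h>0$. The restrictions of $\bm r$ to successive periods are independent and identically distributed in $L_1[0,h]$, with full support and finite mean norm. Independent Brownian bridges are an example. Unlike the references in \cite{LL}, these are not uniformly bounded.

The parameters are updated at the sampling times $\bm t_0<\bm t_1<\cdots$ at which the state lies in $\Bc$. At $\bm t_k$, they change from $\thb_k$ to $\thb_{k+1}\in T(\thb_k,\xb_{\bm t_k},\taub_k)$. We use finite radii, $\gamma L\le1$, and one of two laws.
\begin{itemize}
\item The \emph{prediction-error law} measures $f(\xb_{\bm t_k})+\xib_k$, for instance through the state derivative, and uses \eqref{eq:law}. The $\xib_k$ are independent and identically distributed with support $[-d,d]$.
\item The \emph{Lyapunov law} uses $\taub_k=\gamma B^\top P\eb_{\bm t_k}/\beta_0$ and also clips $b$ to $[-\bar b,\bar b]$, where $G+\bar aR\le\bar b<\infty$. Here $A_r^\top P+PA_r=-Q$ with $Q$ positive definite, and
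$$\beta_0=-B^\top PA_r^{-1}B=\tfrac12(A_r^{-1}B)^\top Q(A_r^{-1}B)>0.$$
This law has no noise and no dead zone, so we set $d=\delta=0$.
\end{itemize}
The reference, the noise, and the initialization are independent.

\subsection{Tracking with a Trained Hidden Layer}

\begin{theorem}
\label{thm:control}
{\it In the loop above, let $\lambda>0$, and take the radii and the initialization as in Theorem~\ref{thm:safe}.
\begin{itemize}
\item[(i)] Use the prediction-error law in case (A) or (B), or the Lyapunov law in case (B). For every $m$, almost surely \eqref{eq:collapse} holds and
$$\limsup_{t\to\infty}\|\eb_t\|\ge\|A_r^{-1}B\|\,\eaff.$$
\item[(ii)] Use the prediction-error law with \eqref{eq:safe}. With probability at least $1-\nu$, the weights converge and
$$\limsup_{t\to\infty}\|\eb_t\|\le(\delta-d)\int_0^\infty\|\exp(A_rt)B\|\,dt.$$
\end{itemize}}
\end{theorem}

With $\lambda=1/m$ and the dead zone from the second part of Corollary~\ref{cor:threshold}, the bound in (ii) is $O(m^{-1/2})$. The proof rests on the following excitation property, which holds for both laws.

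\begin{lemma}
\label{lem:steer}
{\it Almost surely there are infinitely many updates. For each nonempty relatively open $O\subset\Bc$ and each $\eta>0$, there is $p>0$ such that, for all $k\ge1$, the event
$$\xb_{\bm t_k}\in O,\qquad \|\eb_{\bm t_k}+A_r^{-1}BE_{\thb_k}(\xb_{\bm t_k})\|<\eta$$
has probability at least $p$, conditionally on the history through update $k-1$.}
\end{lemma}

\begin{proof}
By \eqref{eq:bbound} or by clipping, the parameters stay in a deterministic compact set. By \eqref{eq:error}, so does $\eb_t$. Between updates,
$$\dot x=A_rx+B\big(r+E_\theta(\Pi_Rx)\big).$$
Any trajectory of $\dot x=A_rx+Br'$ is produced by the reference $r=r'-E_\theta(\Pi_Rx)$. So any state can be moved to any other in arbitrarily short time.

With $\theta$ held fixed, solutions over finitely many periods depend continuously on the initial $(x,e,\theta)$ and on $r\in L_1$. Suppose that, from each initial point in a compact set, some reference meets given open conditions over finitely many periods. Then full support and a finite subcover give a uniform positive lower bound on the probability of meeting them.

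Since $A_r$ is Hurwitz, $\sup_j\mathbb E\|\xb_{jh}\|<\infty$. By Fatou's lemma, almost surely $\xb_{jh}$ visits some bounded set infinitely often. From each bounded set, the next sample lies in the interior of $\Bc$ with probability bounded below. The conditional Borel--Cantelli lemma now gives infinitely many updates.

For the second claim, choose $x^*\in O$ with $\|x^*\|<R$, an integer $J$, and $\eta'>0$. Measure time from update $k-1$, when $(x,e,\theta)$ lies in a fixed compact set. There is a trajectory that lies outside $\Bc$ at times $h,\ldots,(J-1)h$, equals $x^*$ at time $Jh$, and is within $\eta'$ of $x^*$ except on a set of times of measure less than $\eta'$. To build it, alternate short intervals of free motion from $x^*$ with much shorter transfers.

Along this trajectory, the next update occurs at time $Jh$. The function $E_\theta\circ\Pi_R$ is bounded and continuous. So, for large $J$ and small $\eta'$, \eqref{eq:error} gives $\|e_{Jh}+A_r^{-1}BE_\theta(x^*)\|<\eta$. Lying outside $\Bc$ at the intermediate samples, ending in the interior of $O$, and the stated error bound are open conditions. The claim follows.
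\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:control}:}
Let $\bm\Omega$ be the nonempty set of cluster points of $(\thb_k)$. Apply the Borel--Cantelli argument of Lemma~\ref{lem:limit} to the events of Lemma~\ref{lem:steer}, with $\eta=1,\frac12,\frac13,\ldots$ Almost surely, for every $\theta\in\bm\Omega$ and $x\in\Bc$, there is a subsequence along which
\begin{equation}
\label{eq:subseq}
(\thb_k,\xb_{\bm t_k},\eb_{\bm t_k})\to\big(\theta,\ x,\ -A_r^{-1}BE_\theta(x)\big).
\end{equation}

For the prediction-error law, Lemma~\ref{lem:steer} and independence of the noise give \eqref{eq:excite}. So Theorem~\ref{thm:collapse} gives \eqref{eq:collapse} in part (i), and Theorem~\ref{thm:safe} together with \eqref{eq:error} gives part (ii).

For the Lyapunov law, $\taub_k\to\gamma E_\theta(x)$ along \eqref{eq:subseq}. The limiting step does not clip $b$, because
$$b+\gamma E_\theta(x)=(1-\gamma)b+\gamma\big(g_z(x)-a^\top x\big)\in[-\bar b,\bar b].$$
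So $\bm\Omega$ satisfies (I1) with $\kappa=0$, and (I2) holds as before. Lemma~\ref{lem:enter} gives \eqref{eq:collapse}.

In part (i), $N_\theta$ is thus affine on $\Bc$ for every $\theta\in\bm\Omega$. Choosing $x$ in \eqref{eq:subseq} to maximize $|E_\theta|$ gives the lower bound. \hfill\QED

\section{Conclusion and Future Directions}
\label{sec:conclusion}

Under full excitation, projected constant-gain training of a shallow ReLU network on a fixed function almost surely removes every neuron if the dead zone is narrower than the noise bound. Under the conditions of case (B), this happens even with exact data. For smooth functions, random initialization, and $\lambda=1/m$, widening the dead zone by $O(m^{-1/2})$ beyond the noise bound restores the rate of \cite{LL}, now attained by the training algorithm itself.

The proof gives no bound on the time to collapse, which may be extremely long when the gains are small. Quantifying that time is the main practical question. Other open questions concern dead zones inside the $O(m^{-1/2})$ window, the threshold when $\lambda$ does not shrink with $m$, and exact data from targets that are not curved. Our argument also does not cover weight decay, continuous-time updates, leaky activations, or deep networks.

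\end{document}
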